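# Divergence and Critical Radius of Random Pairwise Gossip on $CAT(\kappa)$ Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random pairwise gossip on a metric space, two neighboring agents replace their values by the midpoint of a geodesic joining them. Bellachehab and Jakubowicz proved that in a complete $CAT(\kappa)$ space, $\kappa>0$, this leads to consensus when the initial values have diameter less than $r_\kappa=\pi/(2\sqrt\kappa)$. We show that no larger constant works for all networks. For every star with $N\ge17$ agents and every $\varepsilon>0$, we construct a proper $CAT(\kappa)$ space and initial values in a ball of radius $r_\kappa+\varepsilon$ such that, with positive probability, every geodesic used is unique and all distances between leaves grow exponentially. Balls of radius less than $r_\kappa$ ensure consensus, so the critical radius of these stars is exactly $r_\kappa$. For $N\ge416$, their critical diameter exceeds $r_\kappa$ by an amount between $1/(N\sqrt\kappa)$ and $45/(N\sqrt\kappa)$. The complete graph has no such threshold: in any geodesic space and from any initial state, it almost surely reaches consensus unless it has to average two values joined by several geodesics. The spaces in our examples are unbounded and are not manifolds.

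## I. Introduction

A network solves the consensus problem when its agents come to agree on a common value through local exchanges. For vector data, random pairwise gossip [1] does this by repeatedly averaging the values at the ends of a random edge. Orientations, subspaces and similar data cannot be averaged linearly, and several substitutes have been studied. The algorithms of [2] and [3] use Riemannian gradient steps. In [3], the disagreement function is shown to have no spurious critical point in sufficiently small balls, and no spurious stationary point at all when the network is a tree. The algorithm of [4] works in convex metric spaces.

Bellachehab and Jakubowicz [5] replace averages by geodesic midpoints. They prove exponential convergence in complete $CAT(0)$ spaces from any initial state. For $\kappa>0$, they prove it when the initial diameter is less than $r_\kappa=\pi/(2\sqrt\kappa)$. They warn that ambiguous midpoints might prevent consensus, but give no example of failure. The same constant limits the theory of barycenters in $CAT(\kappa)$ spaces, where it is known to be sharp [6], [7]. Those obstructions do not settle the question for gossip, which need not find a barycenter and may leave a bad configuration at random. Failures of consensus are known for circle-valued gossip on an infinite network [8] and for sphere-valued dynamics on directed networks [9]. We know of no earlier example in which the algorithm of [5] fails with positive probability on a finite network while all its midpoints are unambiguous.

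We give such examples, and they show how far the hypothesis of [5] can be relaxed. On every connected network, consensus holds if the initial values lie in a ball of radius less than $r_\kappa$. By Jung's theorem, this allows the diameter to exceed $r_\kappa$ by about $1/(N\sqrt\kappa)$. On stars with at least 17 agents, the radius cannot be increased at all. On stars with at least 416 agents, the gain in diameter is optimal up to a factor 45. Beyond these thresholds, there are spaces in which the leaves move apart exponentially fast with positive probability.

The choice of network matters. On the complete graph, we show that a fixed finite schedule reduces the data to two values, provided the geodesics it uses are unique. This gives consensus with no assumption on curvature or initial spread. For linear averaging, reduction to one value was studied in [10], [11], and is possible for all initial data only when $N$ is a power of two. Our reduction to two values works for every $N$ and uses a classical pouring puzzle [12].

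The counterexamples are built in three stages. We first give each averaged pair a geodesic of its own, and show that a sum of logarithms of distances then drifts upward. We next realize a large set of such runs in a single $CAT(\kappa)$ space. Finally, we steer nearly orthogonal points of a sphere to a state from which this growth can start.

Sections II and III set up the model. Section IV proves the convergence results, Section V constructs the examples, and Section VI concludes. The appendix states the geometric facts (F1)–(F6) that we use.

## II. Framework

### A. Notations

Throughout, $(\mathcal M,d)$ is a metric space, $\kappa>0$ and $r_\kappa=\pi/(2\sqrt\kappa)$. Balls are closed, and a *geodesic* is an isometric image of a compact interval. A space is *geodesic* if any two points are joined by a geodesic, and *proper* if its balls are compact.

### B. Network

The network is a connected graph $G=(V,E)$ with $N\ge2$ agents. The *star* has a hub joined to leaves $1,\dots,n$, where $n=N-1$, and no other edges.

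### C. Time and communication

At each time $k\ge1$, independently of the past, a uniformly chosen agent $V_k$ contacts a uniformly chosen neighbor $W_k$. The sequence of edges $\{V_k,W_k\}$ is the *schedule*. On the star, each edge has probability $1/n$.

### D. Data

Agent $v$ holds a value $X_v(k)\in\mathcal M$ at time $k$, and the initial state is deterministic. Except in Section IV-B, $\mathcal M$ is a complete geodesic $CAT(\kappa)$ space. By rescaling, all proofs take $\kappa=1$.

## III. Algorithm

We study the Random Pairwise Midpoint algorithm of [5]. At time $k$, agents $V_k$ and $W_k$ both adopt the midpoint of a geodesic between their values. The other agents keep their values.

**Definition 1.** A run is *regular* if, at every step, the two values being averaged are joined by exactly one geodesic. An initial state is *safe* if the event that the run is regular and does not converge to consensus has probability zero.

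Regularity depends only on the initial state and the schedule. Thus a state that is not safe cannot be rescued by any rule for choosing among geodesics.

**Definition 2.** The *critical radius* $R^*_\kappa(G)$ is the supremum of the $r$ such that, in every complete geodesic $CAT(\kappa)$ space, every initial state contained in a ball of radius $r$ is safe. The *critical diameter* $D^*_\kappa(G)$ is defined likewise, using initial states of diameter at most $r$.

In these terms, [5, Theorem 3] gives $D^*_\kappa(G)\ge r_\kappa$.

**Definition 3.** A run on the star *diverges* if it is regular and
$$\liminf_{k\to\infty}\frac1k\log\min_{1\le u<v\le n}d(X_u(k),X_v(k))>0 .$$

## IV. Convergence results

### A. Arbitrary networks

The following form of Jung's theorem goes back to Lang and Schroeder [14]. We include a short derivation.

**Proposition 1.** *In a complete $CAT(1)$ space, any $N$ points of diameter $D<\frac\pi2+\arcsin\frac1{N-1}$ lie in a ball of radius less than $\pi/2$.*

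*Proof.* Place the points $x_v$ at height 1 in the Euclidean cone, which is complete and $CAT(0)$ by (F3). Their mutual distances there are at most $\ell$, where $\ell^2=2-2\cos D<2N/(N-1)$. The regular Euclidean simplex with $N$ vertices and edge length $\ell$ has circumradius $\ell\sqrt{(N-1)/(2N)}<1$.

By (F4), the map sending its vertices to our points has a 1-Lipschitz extension to its center. The image $(t,o)$ of the center satisfies
$$1+t^2-2t\cos\min\{d(o,x_v),\pi\}<1\qquad\text{for all }v.$$
Hence $t>0$ and $d(o,x_v)<\pi/2$ for all $v$. ∎

**Theorem 1 (Local convergence).** *Suppose the initial values lie in a ball of radius less than $r_\kappa$. This holds in particular if their diameter is less than $r_\kappa+\kappa^{-1/2}\arcsin\frac1{N-1}$. Then every run is regular, and almost every run converges to consensus exponentially fast.*

*Proof.* Let the ball have center $o$ and radius $R<\pi/2$. By (F1), the values stay in it and the run is regular. Put $\Phi=\sum_v\cos d(o,X_v)\le N$. By (F2), averaging two values at distance $\ell$ increases $\Phi$ by at least $2\cos R\,(1-\cos(\ell/2))$.

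While the diameter is at least $\pi/2$, some edge carries values at distance at least $\pi/(2N)$, and it is chosen with probability at least $N^{-2}$. The expected increase of $\Phi$ is then bounded below by a positive constant. So the diameter falls below $\pi/2$ after a time of finite expectation.

From that time on, [5, Theorems 3 and 4] give almost sure consensus and exponential decay of the expected disagreement. Markov's inequality and the Borel–Cantelli lemma make the decay almost sure. ∎

### B. The complete graph

The next lemma is the puzzle "Emptying a bucket" [12], with its classical solution.

**Lemma 1.** *Consider three piles of positive integer sizes. A move doubles one pile at the expense of another that is at least as large. Some sequence of moves empties a pile.*

*Proof.* Let the sizes be $a\le b\le c$. Write $b=qa+r$ with $0\le r<a$, and write $q=\sum_{i=0}^mq_i2^i$ in binary, with $q_m=1$. For $i=0,\dots,m$, double the first pile, drawing from the second if $q_i=1$ and from the third otherwise.

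The second pile supplies $qa\le b$ in total, and the third at most $(2^m-1)a<c$, so the moves are legal. The second pile ends with size $r<a$. The smallest size has decreased, and we repeat. ∎

**Theorem 2 (Global convergence).** *Let $G$ be complete and let $\mathcal M$ be any geodesic space. From any initial state, almost every regular run converges to consensus exponentially fast. In particular, $R^*_\kappa(G)=D^*_\kappa(G)=\infty$.*

*Proof.* Partition the agents into groups, each holding a common value, starting with singletons. Suppose a group of size $a$ holds $x$ and a group of size $b\ge a$ holds $y$. Pair the members of the first with distinct members of the second. On a regular run, all $a$ pairs compute the same midpoint, so we obtain groups of sizes $2a$ and $b-a$.

By Lemma 1, some finite sequence of edges, depending only on $N$, leaves at most two groups. This sequence almost surely occurs as a block of the schedule. When it ends, all values lie on one geodesic. On a regular run they remain on it, and their arc-length coordinates follow linear gossip, which converges exponentially fast almost surely [1]. ∎

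## V. Divergence results

From now on the network is a star. The leaf activated most recently is called the *holder*; it has the same value as the hub. Activating the holder again changes nothing, so we delete these repetitions from the schedule.

What remains is a *word*, that is, a sequence of leaves with no two consecutive letters equal. Each new letter is uniform among the $n-1$ leaves other than the holder. The number of letters up to time $k$ is almost surely asymptotic to $(1-1/n)k$, so it suffices to prove exponential growth in the number of letters.

### A. The arc model

We first let the space grow along with the run. An initial state of the model consists of a compact geodesic space $Y_0$, distinct values $x_1,\dots,x_n\in Y_0$, and a holder $i$. Write $d_{uv}=d(x_u,x_v)$.

The step with letter $j\ne i$ has *length* $c=d_{ij}$. It changes $x_j$ and makes $j$ the holder, in one of two ways.

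- If $j$ was the holder just before $i$, it is a *back step*. Both $x_i$ and $x_j$ lie on the arc attached last, and $x_j$ moves to the midpoint of the subarc between them.
- Otherwise it is a *fresh step*. We attach a new arc of length $c$ with endpoints $x_i$ and $x_j$, and $x_j$ moves to its midpoint. The first step is always fresh.

Attaching an arc does not change existing distances, and the new arc is a geodesic. By induction, the last arc contains the values of the holder and the previous holder, and no other leaf's value.

Let the last arc have endpoints $a,b$ and length $\ell$, and let $z$ be a point off it. The point at position $\tau$ along the arc is at distance
$$\min\{\tau+d(a,z),\ \ell-\tau+d(b,z)\}$$
from $z$, and this is concave in $\tau$. Using primes for values after the step, we get for $u\ne i,j$:
$$d'_{ju}=\min\{d_{iu},d_{ju}\}+\frac c2\qquad\text{for a fresh step,}\tag{1}$$
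$$d'_{ju}\ge\frac{d_{iu}+d_{ju}}2\ge\frac c2,\qquad d'_{ij}=\frac c2\qquad\text{for every step.}\tag{2}$$
In particular, the values stay distinct.

Define the *diameter* $\delta=\max_{u<v}d_{uv}$, the *separation* $s=\min_{u<v}d_{uv}$, and the *isolation* $\rho=\min_{u\ne i}d_{iu}$. A subscript $t$ denotes the value after $t$ steps. By (2),
$$\rho'=c/2\ge\rho/2,\qquad s'\ge s/2.\tag{3}$$
If $j$ is a leaf farthest from the holder, then $c\ge\delta/2$ and so $\rho'\ge\delta/4$.

Finally, $d_{uv}$ changes only when $u$ or $v$ is activated. Hence, if at least $n-1$ different letters occur in steps $t_0+1,\dots,t$, then
$$s_t\ge\min_{t_0<r\le t}\rho_r.\tag{4}$$

### B. Exponential growth

Our potential is
$$\Psi=\sum_{u<v}\log d_{uv}+\sum_{u\ne i}\log d_{iu}.$$
It has $K=(n-1)(n+2)/2$ terms. At every state, at least $n-2$ letters give fresh steps.

**Lemma 2.** *Every step satisfies $\Psi'-\Psi\ge-\log4$. Over any $n-2$ letters that give fresh steps, the average of $\Psi'-\Psi$ is at least $(n-3)\log\frac98-\log4$.*

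*Proof.* In the step with letter $j$, the two terms $\log d_{ij}$ each lose $\log2$. For $u\ne i,j$, the terms $\log d_{iu}$ and $\log d_{ju}$ are both replaced by $\log d'_{ju}$. Thus
$$\Psi'-\Psi=\sum_{u\ne i,j}g(j,u)-\log4,\qquad g(j,u)=\log\frac{(d'_{ju})^2}{d_{iu}d_{ju}}.$$
By (2), $g(j,u)\ge0$. It remains to show that $g(j,u)+g(u,j)\ge2\log\frac98$ when both letters give fresh steps.

Put $a=d_{ij}$, $b=d_{iu}$ and $e=d_{ju}$. By symmetry, assume $a\ge b$. By (1),
$$g(j,u)=\log\frac{(\min\{b,e\}+a/2)^2}{be},\qquad g(u,j)=\log\frac{(\min\{a,e\}+b/2)^2}{ae}.$$
If $e\le a$, the first fraction is at least $2a/\max\{b,e\}\ge2>(9/8)^2$.

Otherwise $a<e\le a+b$. Put $x=(a+b)/\sqrt{ab}\ge2$. The square root of the product of the two fractions is at least
$$\frac{(b+a/2)(a+b/2)}{(a+b)\sqrt{ab}}=\frac x2+\frac1{4x}\ge\frac98.\qquad∎$$

**Proposition 2.** *Let $n\ge16$ and $\eta>0$. There are $L,\gamma>0$ and an integer $T$ with the following property. Put $w_t=T+\lfloor\sqrt t\rfloor$. From any state of the model with separation at least $L$, initial or reached later, the random word satisfies with probability at least $1-\eta$:*

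1. *$s_t\ge\pi e^{\gamma t}$ for all $t\ge0$;*
2. *whenever $t\ge w_t$, every letter occurs in steps $t-w_t+1,\dots,t$.*

*Proof.* By Lemma 2, the conditional mean increment of $\Psi$ is at least
$$\frac{(n-2)(n-3)}{n-1}\log\frac98-\log4>\frac1{25}.$$
Truncate the increments from above at $3n$. The conditional mean is still at least $1/25$: either no letter is affected, or the truncated mean is at least $3n/(n-1)-\log4$.

The truncated increments lie in $[-\log4,3n]$. The Azuma–Hoeffding inequality gives $\mathbb P[\Psi_t<\Psi_0+t/50]\le e^{-c_0t}$, with $c_0=c_0(n)>0$. Also, $\Psi_t<\Psi_0+t/50-T$ is impossible for $t\le T/2$. Since $K\log s\le\Psi\le K\log\delta$, a union bound shows that for large $T$, with probability at least $1-\eta/2$,
$$\delta_t\ge L\exp\Big(\frac{t/50-T}{K}\Big)\qquad\text{for all }t.\tag{5}$$

A block of $w$ steps misses a given letter with probability at most $(1-\frac1{n-1})^{w-1}$. The same bound holds for the event that none of its steps activates a leaf farthest from the current holder. These bounds are summable over the blocks in item 2, and the sum tends to zero as $T\to\infty$. So for large $T$, with probability at least $1-\eta/2$, each block contains every letter and a farthest step. This choice of $T$ depends only on $n$ and $\eta$.

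Assume both events hold. For $t\ge w_t$, apply (5) just before a farthest step in the block ending at $t$, and then apply (3). This gives
$$\rho_t\ge2^{-w_t-1}L\exp\Big(\frac{(t-w_t)/50-T}{K}\Big).$$
For the finitely many $t<w_t$, we have $\rho_t\ge s_t\ge2^{-t}L$.

Put $\gamma=1/(200K)$. Since $w_t=o(t)$, we obtain $\rho_t\ge c_1Le^{2\gamma t}$ for all $t$. Then (4) gives $s_t\ge c_2Le^{\gamma t}$ for all $t$. The constants $c_1,c_2>0$ depend only on $n$ and $T$. Take $L=\pi/c_2$. ∎

### C. Realization in a $CAT(1)$ space

The model is not yet an instance of the algorithm. Its space depends on the word, and each new arc has the same length as an older geodesic with the same endpoints. We now remove both defects.

**Proposition 3.** *Let $n\ge3$. Take an initial state of the model in which $Y_0$ is a unit sphere or a finite metric tree. Let $\Gamma$ be a finite family of geodesics of $Y_0$ of length less than $\pi$. Let $\mathcal W$ be a nonempty set of infinite words such that:*

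1. *every step of every word has length at least $\pi$;*
2. *for each $t$ there is $t'$ such that, in every word, all letters occur in steps $t+1,\dots,t'$.*

*For every $\varepsilon>0$ there is a proper geodesic $CAT(1)$ space $\mathcal M$, obtained by dilating $Y_0$ by $1+\varepsilon$ and attaching a locally finite graph, with the following properties. Each member of $\Gamma$ is the only geodesic of $\mathcal M$ between its endpoints. Along each word of $\mathcal W$, the algorithm in $\mathcal M$ started from the given values is regular, and the distances between leaves are at least those of the model.*

*Proof.* **Step 1: collecting the arcs.** Consider the finite prefixes of words of $\mathcal W$ that end with a fresh step, in order of nondecreasing length. For each, attach the arc of its last step. Call these arcs $A_1,A_2,\dots$. The arc $A_m$ has length $\ell_m\ge\pi$ and endpoints $p_m,q_m$, where $p_m$ is the holder's value. No attachment changes existing distances, so the union $Y$ contains the model space of every prefix isometrically.

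By hypothesis 2, each value is overwritten within a bounded number of steps, so it is an endpoint of only finitely many arcs. Each arc carries only finitely many of the midpoints created, because consecutive back steps use only two letters. These midpoints cut the arc into edges. Each edge is half of some step, so its length is at least $\pi/2$. Thus $Y$ consists of $Y_0$ and a locally finite graph, attached at finitely many points, with edges of length at least $\pi/2$.

We claim that $p_m$ and $q_m$ do not both lie on a member of $\Gamma$ or on an earlier arc. For $\Gamma$, this follows from $\ell_m\ge\pi$. For the arcs, let $A_m$ belong to the prefix $\omega j$. Different prefixes create different points, so $p_m$ is held only along words extending $\omega$. The earlier arcs through $p_m$ are therefore the last arc of $\omega$, if there is one, and arcs of prefixes $\omega j'$ with $j'\ne j$. The former misses $q_m$ because the step is fresh. The latter miss $q_m$ because the leaves have distinct values.

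**Step 2: breaking the ties.** Let $\mathcal M_0$ be $Y_0$ dilated by $1+\varepsilon$. Given $\mathcal M_{m-1}$, with metric $d_{m-1}$, form $\mathcal M_m$ by attaching $A_m$, uniformly rescaled to length
$$\ell'_m=d_{m-1}(p_m,q_m)-g_m .$$
We choose $g_m>0$ small enough to maintain three properties:

- (a) $\ell'_r>\ell_r$ for all $r\le m$.
- (b) Each member of $\Gamma\cup\{A_1,\dots,A_m\}$ is the only geodesic of $\mathcal M_m$ between its endpoints.
- (c) $\mathcal M_m$ is $CAT(1)$.

These hold for $m=0$. The finitely many pieces of $\mathcal M_{m-1}$ have all been stretched by factors greater than 1. Hence $d_{m-1}(p_m,q_m)>\ell_m$, and (a) holds for small $g_m$.

For (b), let $\sigma$ be a member of $\Gamma$ or an earlier arc, with endpoints $a,b$. By uniqueness in $\mathcal M_{m-1}$ and the claim,
$$d_{m-1}(a,p_m)+d_{m-1}(p_m,q_m)+d_{m-1}(q_m,b)>d_{m-1}(a,b),$$
and the same holds with $p_m,q_m$ exchanged. Take $g_m$ smaller than all these finitely many differences. An injective path from $a$ to $b$ either stays in $\mathcal M_{m-1}$ or crosses $A_m$ once, and in the second case it is longer than $\sigma$. Also, any injective path from $p_m$ to $q_m$ other than $A_m$ has length at least $\ell'_m+g_m$. This proves (b).

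For (c), the space $\mathcal M_m$ is compact, and it is locally $CAT(1)$ by (F5). An embedded circle meeting the interior of $A_m$ has length at least $\ell'_m+d_{m-1}(p_m,q_m)>2\pi$. Any other isometrically embedded circle is also isometrically embedded in $\mathcal M_{m-1}$, so it has length at least $2\pi$. Now (F6) gives (c).

**Step 3: passing to the limit.** Give $\mathcal M=\bigcup_m\mathcal M_m$ its length metric. Its edges have length at least $\pi/2$, so each ball meets only finitely many of them. Hence $\mathcal M$ is proper and geodesic.

Each geodesic of $\mathcal M$ lies in $\mathcal M_m$ for all large $m$, and is a geodesic there. So the uniqueness in (b) holds in $\mathcal M$. Likewise, each geodesic triangle of $\mathcal M$ is a geodesic triangle of some $\mathcal M_m$. Since $d\le d_m$, it satisfies the $CAT(1)$ inequality.

A subarc of a unique geodesic is a unique geodesic, and uniform rescaling preserves midpoints. Thus the algorithm follows the model along each word of $\mathcal W$, and the run is regular. By (a), distances in $\mathcal M$ are at least those in $Y$. ∎

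**Theorem 3 (Divergence).** *For every star with $N\ge17$ agents and every $\eta>0$, there are a proper $CAT(\kappa)$ metric graph and an initial state from which the run diverges with probability at least $1-\eta$.*

*Proof.* Take $L$ from Proposition 2. Let $Y_0$ consist of $n$ segments of length $L/2$ joined at one end. Put the leaves at the tips and the hub with leaf 1. Let $\mathcal W$ be the set of words satisfying both conclusions of Proposition 2. It satisfies the hypotheses of Proposition 3, since $t-w_t\to\infty$. Apply that proposition with $\Gamma=\emptyset$. ∎

### D. The critical radius

Proposition 2 requires a large separation. The next lemma reaches it from a much smaller configuration.

**Lemma 3.** *Take an initial state of the model. Suppose a set $S$ of 16 leaves, including the holder, has pairwise distances at least $\pi/2$, and some leaf of $S$ is at distance at least $\pi$ from the holder. Then for every $L$ there is a finite word, with all steps of length at least $\pi$, after which the separation is at least $L$.*

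*Proof.* First activate the distant leaf. Then take only fresh steps with letters in $S$. Let $Z$ consist of the initial values of $S$ and the midpoints created so far.

By induction, every step has length at least $\pi$, and distinct points of $Z$ are at least $\pi/2$ apart. Indeed, the holder is at distance at least $\pi/2$ from both endpoints of the last arc. The value activated next lies in $Z$ and off that arc, so it is also at distance at least $\pi/2$ from both endpoints. The step therefore has length at least $\pi$, and its midpoint is at distance at least $\pi/2$ from all earlier points of $Z$.

Apply Lemma 2 to the leaves in $S$ alone. At each step, some fresh letter raises their potential by at least $13\log\frac98-\log4>0$. We can therefore make their diameter exceed $2^{n+2}\max\{L,\pi\}$.

Now activate a leaf farthest from the holder. The isolation becomes at least $2^n\max\{L,\pi\}$. Then activate each of the other $n-1$ leaves once. By (3) and (4), these steps have length at least $\pi$ and the final separation is at least $L$. ∎

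**Theorem 4 (Critical radius).** *For every star with $N\ge17$ agents and every $r>r_\kappa$, there are a proper geodesic $CAT(\kappa)$ space and an initial state in a ball of radius $r$ from which the run diverges with positive probability. Consequently,*
$$R^*_\kappa(G)=\frac{\pi}{2\sqrt\kappa}.$$

*Proof.* Let $p,x_3,\dots,x_n$ be orthonormal vectors and let $Y_0$ be the unit sphere of their span. Put $x_1=-p$ and $x_2=p$, with holder 1. All values are within $\pi/2$ of $x_3$.

Take $L$ from Proposition 2 with $\eta=1/2$. Let $\mathcal W$ consist of the word of Lemma 3 followed by any continuation that satisfies the conclusions of Proposition 2. This set has positive probability. Apply Proposition 3 with $(1+\varepsilon)\pi/2\le r$. The matching lower bound on $R^*_\kappa(G)$ is Theorem 1. ∎

### E. The critical diameter

The last example starts with two antipodal values. To obtain a small initial diameter, we make the algorithm produce them. We need a word whose output has small inner product with every input.

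**Lemma 4.** *Let $h\ge0$ and $\nu=6\cdot2^h$. On a unit sphere, let the hub hold $e_0$ and leaves $1,\dots,\nu$ hold $e_1,\dots,e_\nu$, these vectors being orthonormal. There is a word $U_h$ in these $\nu$ letters after which the hub and leaf 6 hold $p=\sum_a\lambda_ae_a$, with*
$$0\le\lambda_a\le\tfrac54\,2^{-h/2}\quad\text{for all }a,\qquad\lambda_0\le\tfrac18 .$$

*Proof.* Let $U_0=1\,2\,3\,4\,5\,6$. Let $U_{h+1}$ consist of $U_h$, then $U_h$ with every letter increased by $6\cdot2^h$, then the letter 6.

All values have nonnegative coordinates. So the midpoint $(x+y)/\|x+y\|$ is coordinatewise at most $(x+y)/\sqrt2$. It suffices to bound the linear recursion that uses the latter rule.

In the output of this recursion along $U_h$, let $\beta_h$ be the coefficient of the hub's initial value. Let $\mu_h$ be the largest coefficient of a leaf's initial value. Then $\beta_0=1/8$ and $\mu_0=1/\sqrt2$.

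If the first part of $U_{h+1}$ outputs $P$, the second outputs $\beta_hP$ plus a combination of new leaves with coefficients at most $\mu_h$. The last step adds $P$ and divides by $\sqrt2$. Therefore
$$\beta_{h+1}=\frac{1+\beta_h}{\sqrt2}\,\beta_h,\qquad\mu_{h+1}=\frac{1+\beta_h}{\sqrt2}\,\mu_h .$$
It follows that $\mu_h=4\sqrt2\,\beta_h$ and $1/\beta_{h+1}\ge\sqrt2\,(1/\beta_h-1)$. By induction,
$$1/\beta_h\ge2+\sqrt2+(6-\sqrt2)\,2^{h/2}.$$
This gives $\beta_h\le1/8$ and $\beta_h\le\mu_h\le\frac54\,2^{-h/2}$. ∎

**Theorem 5 (Critical diameter).** *For every star with $N\ge416$ agents, there are a proper geodesic $CAT(\kappa)$ space and an initial state of diameter at most $r_\kappa+45/(N\sqrt\kappa)$ from which the run diverges with positive probability. Consequently,*
$$\frac\pi2+\frac1N\le\sqrt\kappa\,D^*_\kappa(G)\le\frac\pi2+\frac{45}N .$$

*Proof.* The lower bound follows from Theorem 1. For the example, choose $h\ge5$ with $13\cdot2^h\le N<26\cdot2^h$. Take $\nu$, $e_a$ and $p$ from Lemma 4.

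**Initial state.** Let $H$ be the span of the $e_a$. Choose a linear isometry $J$ from $H$ into a larger Euclidean space such that $Jp=-p$ and $J$ maps $H\cap p^\perp$ into $H^\perp$. Put $f_a=Je_a$. Then
$$\langle e_a,f_b\rangle=-\lambda_a\lambda_b\ge-\tfrac{25}{16}\,2^{-h}.$$

The angle between $p$ and $f_0$ is $\theta=\arccos(-\lambda_0)<1.7$. On the great circle from $p$ through $f_0$, let $z$ be the point at angle $\theta/(1-2^{-h-4})<\pi$ from $p$. Then
$$\|z-f_0\|\le\frac{\theta}{2^{h+4}-1}\le\frac{2^{-h}}8 .$$

Give the hub the value $e_0$, and divide the leaves into four groups:

- a first group holding $e_1,\dots,e_\nu$;
- a second group holding $f_1,\dots,f_\nu$;
- $h+4$ relay leaves, all holding $z$;
- spare leaves, holding orthonormal vectors orthogonal to $H+JH$.

There are at least $2^h-h-5\ge14$ spare leaves. Let $Y_0$ be the unit sphere of the span of all these vectors. All inner products between initial values are at least $-\frac{27}{16}2^{-h}>-44/N$. The initial diameter is therefore at most
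$$\frac\pi2+\arcsin\frac{44}N<\frac\pi2+\frac{45}N.$$

**Reaching antipodal values.** Run $U_h$ on the first group. The hub and leaf 6 now hold $p$. Activate each relay leaf once. Each activation halves the hub's distance to $z$, so the hub arrives exactly at $f_0$. Run $U_h$ on the second group. This is the image under $J$ of the first run, so the hub arrives at $-p$. All these steps have length less than $\pi$. Let $\Gamma$ be the family of their geodesics.

We check that the leaves now have distinct values. Each step of $U_h$ preserves the linear independence of $e_0$ and the values in the first group. So the values within the first group are distinct, and likewise within the second. The relay values are distinct points of the arc from $p$ to $f_0$, other than $p$.

The first group lies in $H$ and avoids $-p$. The second group and the relays lie in $JH$ and avoid $p$. Since $H\cap JH=\mathbb Rp$, the first group shares no value with them. Each value in the second group has a positive coordinate on some $f_a$ with $a\ge1$. No relay value does, because $p=-\sum_a\lambda_af_a$. The spare leaves are orthogonal to all the others.

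**Divergence.** Take the current values as the initial state of the arc model. The holder, leaf 6 and fourteen spare leaves satisfy the hypotheses of Lemma 3. Define $\mathcal W$ as in the proof of Theorem 4. Apply Proposition 3 with the family $\Gamma$, choosing $\varepsilon$ so small that the initial diameter remains at most $\pi/2+45/N$.

In the resulting space, the members of $\Gamma$ are unique geodesics, so the algorithm reproduces the steps above. With positive probability, the random word begins with those steps and continues with a word of $\mathcal W$. The run then diverges. ∎

**Remark.** Letting $N\to\infty$ gives $\inf_GD^*_\kappa(G)=r_\kappa$, the infimum being over all connected networks. The diameter bound in [5, Assumption 3] is thus the largest that works for every network.

## VI. Conclusion

Over all connected networks and all complete geodesic $CAT(\kappa)$ spaces, the constant $\pi/(2\sqrt\kappa)$ in the local convergence theorem for midpoint gossip is optimal. It is the exact critical radius of every star with at least 17 agents. The critical diameter of large stars exceeds it by $\Theta(1/(N\sqrt\kappa))$. Complete graphs have no threshold as long as the geodesics used are unique.

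We have not determined the constant in the $1/N$ correction, or the smallest star that can diverge. Near the threshold we prove only that divergence has positive probability; Theorem 3 obtains probability close to one from widely separated values. Our spaces are singular, and we leave open whether divergence can occur on a complete Riemannian manifold of bounded geometry.

## Appendix: $CAT(\kappa)$ metric spaces

A metric space is $CAT(1)$ if points at distance less than $\pi$ are joined by a geodesic, and every geodesic triangle of perimeter less than $2\pi$ is at least as thin as its comparison triangle in the unit sphere. Dilating a $CAT(1)$ space by $\kappa^{-1/2}$ gives a $CAT(\kappa)$ space. Unit spheres and metric trees are $CAT(1)$, and so is any dilation of a $CAT(1)$ space by a factor at least 1. We use the following facts.

**(F1)** In a $CAT(1)$ space, points at distance less than $\pi$ are joined by a unique geodesic, and balls of radius less than $\pi/2$ are convex [13, II.1.4].

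**(F2)** If $o,x,y$ lie in such a ball and $m$ is the midpoint of $x$ and $y$, then [5, Lemma 3]
$$\cos d(o,x)+\cos d(o,y)\le2\cos d(o,m)\cos\frac{d(x,y)}2 .$$

**(F3)** The Euclidean cone over a complete $CAT(1)$ space is complete and $CAT(0)$ (Berestovskii's theorem; [13, I.5.9, II.3.14]). The squared distance between its points $(s,x)$ and $(t,y)$ is $s^2+t^2-2st\cos\min\{d(x,y),\pi\}$.

**(F4)** Every 1-Lipschitz map from a subset of a Euclidean space to a complete $CAT(0)$ space has a 1-Lipschitz extension to the whole Euclidean space [15].

**(F5)** Gluing two $CAT(1)$ spaces at one point gives a $CAT(1)$ space [13, II.11.1].

**(F6)** A compact geodesic space that is locally $CAT(1)$ is $CAT(1)$ if and only if it contains no isometrically embedded circle of length less than $2\pi$ [13, II.4.16].
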